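# A Short Proof of the Marginal Ergodic Theorem for Harris Recurrent Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** The marginal ergodic theorem of Lavine [2003] bounds the lim inf and lim sup of the distribution of one component $X(n)$ of a Markov chain $Z(n)=(X(n),Y(n))$ whose invariant measure may be improper. This paper gives a two-step proof for aperiodic Harris recurrent chains, null recurrent ones included. It uses no renewal theorem, no coupling and no other limit theorem for Markov chains. The upper bound is proved under Lavine's three conditions. The lower bound also needs a certain series to be finite, which the original proof uses but the original statement omits. Examples show that the theorem is false if either recurrence or this finiteness is simply dropped.

## 1. Background

An MCMC sampler with an improper invariant measure can have a component that converges to a proper distribution. Sufficient conditions were given by Liu and Wu [1999], Meng and van Dyk [1999] and Hobert [2001]. Lavine [2003] took a more general approach, following the treatment of the ordinary ergodic theorem in Borovkov [1998]. He cuts the trajectory into cycles and bounds the limit points of $\Pr[X(n)\in B]$ by quantities computed from a single cycle.

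His proof conditions on the start of the cycle in progress at time $n$. It asserts that the probability of starting a cycle at time $n$ has a limit lying between the reciprocals of the extreme mean cycle lengths, and it finishes with a truncation argument. The assertion is not proved. It does not follow from the renewal theorem of Erdős, Feller and Pollard [1949], because the cycles are neither independent nor identically distributed. We know of no other proof of the theorem. Self-contained proofs of the ordinary convergence theorem, such as Athreya, Doss and Sethuraman [1996] and Forré [2026], start from an invariant probability, which need not exist here.

Our proof never estimates the probability of starting a cycle. We first bound the average of $\Pr[X(n)\in B]$ over a window of time by adding up the cycles that meet the window. We then use aperiodicity and Fatou's lemma to remove the averaging.

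Read literally, Lavine's statement is false, and we amend it in three places. Each amendment has a basis in his own argument.

*(a)* His bounds contain a term written $P_k(z')P(z',k,B\times\mathcal Y)$. We take it to be the joint probability that a cycle lasts at least $k$ steps and has $X(k)\in B$, as in the display that opens his Section 3.

*(b)* He assumes irreducibility, and uses it to conclude that a set is reached with probability one. We assume Harris recurrence, the stronger property that permits this conclusion.

*(c)* His Condition III controls the tail of $\sum_k P_k(z')$ uniformly in $z'$, whereas his proof uses the tail of $\sum_k\sup_{z'}P_k(z')$. Our upper bound needs only the former. Our lower bound needs a consequence of the latter.

Section 3 shows that none of the three can be omitted. For *(b)* and *(c)* we shall use the following chains, both on $\{0,1\}\times\{0,1,2,\dots\}$.

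**Example 1** Fix $\epsilon\in(0,1/2)$. From $(x,y)$ the second coordinate moves to $y+1$ with probability $2/3$ and to $\max(y-1,0)$ otherwise. The first coordinate moves to $1-x$, except that from $(0,0)$ it independently stays at $0$ with probability $\epsilon$. This chain is irreducible and aperiodic. But it is transient, and $X(n)$ may alternate forever.

**Example 2** Fix integers $0=L_1<L_2<\cdots$. From $(x,0)$ the chain draws an index $j\ge1$ with probability $1/j!-1/(j+1)!$ and jumps to $(0,L_j)$. From $(x,y)$ with $y\geq1$ the second coordinate moves to $y-1$. Meanwhile $x=1$ stays at $1$, and $x=0$ changes to $1$ with probability
$$b_y=\frac{1}{(y+2)\log(y+2)}.$$
This chain is irreducible, aperiodic and recurrent, and its mean return times to $\{x=0\}$ from states in that set are bounded. Nevertheless, for suitable $L_j$, $\liminf_n\Pr[X(n)=0]=0$.

## 2. The Marginal Ergodic Theorem

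Let $Z(n)=(X(n),Y(n))$ be a Markov chain on $\mathcal Z=\mathcal X\times\mathcal Y$, with a countably generated product $\sigma$-field. Write $P(z,n,\cdot)$ for its $n$-step transition probabilities and $P^nf(z)=\mathbf E_zf(Z(n))$.

We use the standard definitions (Meyn and Tweedie [1993]). An irreducible chain with maximal irreducibility measure $\lambda$ is *Harris recurrent* if each set of positive $\lambda$-measure is reached with probability one from every state. It is *aperiodic* if there are a set $C$ with $\lambda(C)>0$ and a probability measure $\nu$ such that, for every sufficiently large $r$ and some $\delta_r>0$,
$$P(z,r,\cdot)\ge\delta_r\,\nu(\cdot)\qquad\text{for all }z\in C. \tag{1}$$
(The usual wording takes a small set $C$ with $\nu(C)>0$ and asks that the $r$ satisfying (1) have greatest common divisor 1. These $r$ are closed under addition, so they include all large integers. On a countable space $C$ may be a single state.)

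Lavine's first two conditions ask for a nonempty set $V\subset\mathcal Z$, a probability measure $\varphi$ on $\mathcal X$, a number $p\in(0,1)$ and an integer $n_0\ge1$ with
$$\sup_{z\in V}\mathbf E_z\tau<\infty, \qquad\text{Condition I}$$
where $\tau=\min\{k\ge1:Z(k)\in V\}$, and
$$P(z,n_0,B\times\mathcal Y)\ge p\,\varphi(B) \qquad\text{Condition II}$$
for all $z\in V$ and measurable $B\subset\mathcal X$.

For a Harris recurrent chain, Condition I forces $\lambda(V)>0$. Otherwise the states leading to $V$ would form a $\lambda$-null set (Meyn and Tweedie [1993], Proposition 4.2.2). A chain started in $V$ would then leave that set and never return to $V$. Hence $V$ is visited infinitely often from every initial state.

The cycles come from Lavine's version of the splitting of Athreya and Ney [1978] and Nummelin [1978]. For $z\in V$ choose, measurably in $z$, a decomposition into probability measures
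$$P(z,n_0,\cdot)=p\,\psi_z+(1-p)\,Q_z$$
in which $\psi_z$ has $\mathcal X$-marginal $\varphi$. For instance, obtain $\psi_z$ by weighting $P(z,n_0,\cdot)$ with the density of $\varphi$ with respect to the law of $X(n_0)$.

Outside $V$ the chain takes ordinary steps. At $z\in V$ it tosses a Bern($p$) coin and takes $n_0$ steps before any further toss. These steps have their usual law, reweighted by a function of the final state so that this state has law $\psi_z$ if the coin shows 1 and $Q_z$ if it shows 0. Averaging over the coin restores the usual law, so the distribution of $Z$ is unchanged. Lavine writes out the case $n_0=1$.

A time at which a coin shows 1 is a *quasi-renewal*. Almost surely there are infinitely many, and we call the first $T$. If $s$ and $s+\tau^*$ are consecutive quasi-renewals, the *cycle started at $s$* consists of the times $s+1,\dots,s+\tau^*$. Given the past, its law depends only on $z'=Z(s)$. Write $\Pr^*_{z'}$ for probabilities given a quasi-renewal at time 0 in state $z'\in V$, and put
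$$g_k(z',B)=\Pr\nolimits^*_{z'}[\tau^*\ge k,\ X(k)\in B],\qquad P_k(z')=g_k(z',\mathcal X),\qquad a(z')=\sum_{k\ge1}P_k(z').$$
Suprema and infima over $z'$ are always over $V$. The third condition is
$$\rho_j\equiv\sup_{z'}\sum_{k>j}P_k(z')=\sup_{z'}\mathbf E^*_{z'}(\tau^*-j)^+\longrightarrow0 \quad\text{as } j\to\infty. \qquad\text{Condition III}$$
It makes $a^\ell=\inf_{z'}a(z')$ and $a^u=\sup_{z'}a(z')$ finite, and both are at least 1. Define
$$\pi^u(B)=\frac1{a^\ell}\sum_{k\ge1}\sup_{z'}g_k(z',B),\qquad \pi^\ell(B)=\frac1{a^u}\sum_{k\ge1}\inf_{z'}g_k(z',B).$$

**Theorem 1 (Marginal Ergodic Theorem)** *Let $Z$ be aperiodic and Harris recurrent and satisfy Conditions I, II and III. For every $z\in\mathcal Z$ and measurable $B\subset\mathcal X$,*
$$\limsup_{n\to\infty}P(z,n,B\times\mathcal Y)\le\pi^u(B).$$
*If $\pi^u(\mathcal X\setminus B)<\infty$, as holds for every $B$ when $\sum_k\sup_{z'}P_k(z')<\infty$, then also*
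$$\liminf_{n\to\infty}P(z,n,B\times\mathcal Y)\ge\pi^\ell(B).$$

**Proof of Theorem 1.** The probability measures $\theta_{z'}=\sum_kg_k(z',\cdot)/a(z')$ satisfy $\pi^\ell\le\theta_{z'}\le\pi^u$. So it suffices to show that
$$\pi^u(B)<\infty\quad\text{implies}\quad\limsup_{n\to\infty}P(z,n,B\times\mathcal Y)\le c\equiv\sup_{z'}\theta_{z'}(B). \tag{2}$$
Indeed, the upper bound is trivial when $\pi^u(B)=\infty$, and the lower bound follows by applying (2) to $\mathcal X\setminus B$. Put
$$f(x,y)=1_B(x)-c,\qquad A_m=\frac1m\sum_{j=1}^mP^j,\qquad M(h)=\sup_{z\in\mathcal Z}\,\limsup_{n\to\infty}P^nh(z).$$
We must prove that $M(f)\le0$.

*Step 1: averaging over a window.* The sum of $f$ over a cycle started in state $z'$ has mean $a(z')(\theta_{z'}(B)-c)\le0$. Since $|f|\le1$, the sum over a cycle cut off after $j$ steps has mean at most $\rho_j$.

Now sum $f$ over the times $n+1,\dots,n+m$ and take expectations. There are three kinds of contribution, each indexed by $j=1,\dots,m$.

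- The time $n+j$ may precede all cycles. This contributes at most $\Pr_z[T\ge n+j]$.
- The time $n+j$ may be step $k$ of a cycle started before $n$, where $j<k\le n+j$. Since $f\le1_B$, this contributes at most $\sup_{z'}g_k(z',B)$.
- A cycle may start at $n+m-j$. The window cuts it off after $j$ steps, so it contributes at most $\rho_j$.

Therefore
$$P^nA_mf(z)\le\frac1m\sum_{j=1}^m\Big(\Pr\nolimits_z[T\ge n+j]+\sum_{k=j+1}^{n+j}\sup_{z'}g_k(z',B)+\rho_j\Big). \tag{3}$$
Letting $n\to\infty$ gives
$$M(A_mf)\le\frac1m\sum_{j=1}^m\Big(\sum_{k>j}\sup_{z'}g_k(z',B)+\rho_j\Big). \tag{4}$$
The right side tends to 0 as $m\to\infty$, by $\pi^u(B)<\infty$ and Condition III.

*Step 2: removing the average.* Fix $m$. Choose $r$ so large that (1) holds at the times $r-1,\dots,r-m$, with a common constant $\delta\in(0,1)$. For $z\in C$ and $1\le j\le m$ we then have $P(z,r,\cdot)\ge\delta\,\nu P^j$. Averaging over $j$ shows that $P(z,r,\cdot)=\delta\,\nu A_m+(1-\delta)R_z$ for a probability measure $R_z$. Hence
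$$P^{r+n}f(z)=\delta\int P^nA_mf\,d\nu+(1-\delta)\int P^nf\,dR_z,$$
and by Fatou's lemma for bounded functions,
$$\limsup_{n\to\infty}P^nf(z)\le\delta M(A_mf)+(1-\delta)M(f). \tag{5}$$
From an arbitrary $z$ the hitting time $\sigma$ of $C$ is almost surely finite, so
$$P^nf(z)=\mathbf E_z\big[(P^{n-\sigma}f)(Z(\sigma));\ \sigma\le n\big]+o(1).$$
Fatou's lemma therefore extends (5) to every $z\in\mathcal Z$. Taking the supremum over $z$ and cancelling gives
$$M(f)\le M(A_mf).$$
Let $m\to\infty$ and use (4). $\square$

## 3. Discussion

If $\pi^\ell=\pi^u$, then $\pi^u(\mathcal X)=1$ and the finiteness requirement holds automatically. Theorem 1 then identifies the common value as the limiting distribution of $X(n)$.

The proof also gives bounds at least as tight as the stated ones. Under the hypotheses of Theorem 1 and $\sum_k\sup_{z'}P_k(z')<\infty$, (2) places every limit point of $P(z,n,B\times\mathcal Y)$ in
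$$\Big[\inf_{z'}\theta_{z'}(B),\ \sup_{z'}\theta_{z'}(B)\Big].$$
Here a single $z'$ serves for the denominator and all the terms of the numerator. In $\pi^\ell$ and $\pi^u$ each is optimized separately.

Several conclusions survive without recurrence. Suppose only that Conditions I–III hold and that $V$ is reached with probability one from every state. Step 1 is unchanged, and we have the following.

- Both bounds hold for the averages $m^{-1}\sum_{n=1}^mP(z,n,B\times\mathcal Y)$, with no finiteness requirement. Put $n=0$ in (3), which empties the inner sum, and apply the result to $B$ and its complement.
- The conclusions of Theorem 1 hold if the chain stays put with probability at least some $\alpha\in(0,1)$ at every state. In that case $P^m\ge\alpha^mA_m$, so Step 2 applies at each $z$ with $r=m$, $\delta=\alpha^m$ and $\nu$ the point mass at $z$.
- Both bounds hold if $V=\mathcal Z$ and $n_0=1$, the choice with which each of Lavine's worked applications begins. Then $a(z')=1/p$, and conditioning on the last quasi-renewal shows that $P(z,n,B\times\mathcal Y)$ is within $(1-p)^n$ of $p\sum_{k=1}^n\mathbf E_z\,g_k(Z(n-k),B)$.

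The next three examples justify amendments *(a)*, *(b)* and *(c)* in turn. They play no part in the proof. All have $n_0=1$, $p=1/2$ and $V=\{x=0\}$.

**Example 3** Let $\mathcal Y$ be a single point, and let $X(n)\in\{0,1\}$ change state with probability $1/4$ at each step. Take $\varphi=P(0,1,\cdot)$. If $g_k(0,\{0\})$ were replaced by the literal product $P_k(0)P(0,k,\{0\})$, then $\pi^\ell(\{0\})$ would be a weighted average of the numbers $P(0,k,\{0\})=1/2+2^{-k-1}$. It would therefore exceed the true limit $1/2$.

**Example 4 (Example 1 continued)** Let $\psi_z$ set $x=1$ and move $y$ as usual, so that $\varphi$ is the point mass at 1. The chain is in $V$ at least every second step, which gives $P_k(z')\le2^{-\lfloor(k-1)/2\rfloor}$. Thus Conditions I–III hold and $\pi^u$ is finite.

With $\epsilon=0$ we would have $a(z')=4$, and $g_k(z',\{1\})$ would be $2^{-(k-1)/2}$ for odd $k$ and 0 for even $k$. For $\epsilon>0$, each of $g_k$ and $P_k$ differs from its value at $\epsilon=0$ by at most $2\epsilon k$, uniformly in $z'$. By dominated convergence, $\pi^\ell(\{1\})$ and $\pi^u(\{1\})$ tend to $1/2$ as $\epsilon\to0$. Fix $\epsilon$ so that both lie in $(1/4,3/4)$.

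Start the chain at $(0,2)$. With probability $3/4$ the walk $Y(n)$ never reaches 0, and then $X(n)$ alternates forever. So $\Pr[X(n)=1]$ is at most $1/4$ for even $n$ and at least $3/4$ for odd $n$. Both bounds fail for this irreducible, aperiodic, transient chain.

**Example 5 (Example 2 continued)** Let $\psi_z$ set $x=0$ and move $y$ as usual. Since $b_y<1/2$, Condition II holds with $\varphi$ the point mass at 0. From $(0,y)$ with $y\ge1$, the return time to $V$ is $y+1$ with probability $b_y$ and is 1 otherwise. From $(0,0)$ it is 1. This gives Condition I.

A cycle length is a sum $D_1+\dots+D_G$ of return times to $V$, where $G$ is geometric with mean 2. Given the past and the coin at its start, $(D_i-N)^+$ has mean at most
$$\sup_{y\ge1}2b_y(y+1-N)^+\le\frac{2}{\log N}\qquad(N\ge2).$$
Since $\tau^*\le NG+\sum_{i\le G}(D_i-N)^+$, it follows that
$$\rho_j\le\mathbf E(NG-j)^++\frac4{\log N}.$$
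Letting $j\to\infty$ and then $N\to\infty$ verifies Condition III, whatever the $L_j$. Also $g_1(z',\{0\})=1$, so $\pi^\ell(\{0\})\ge1/a^u>0$.

Start at $(0,0)$ and choose $L_j$, $j\ge2$, recursively. Let $S_j$ be the first time at which an index of at least $j$ is drawn. It is finite and its law depends only on $L_1,\dots,L_{j-1}$, so we may choose $N_j$ with $\Pr[S_j>N_j]\le1/j$. Since $\sum b_y=\infty$, we may then choose $L_j>\max(L_{j-1},N_j+1)$ with
$$\prod_{y=N_j+2}^{L_j}(1-b_y)\le\frac1j.$$
The index drawn at $S_j$ exceeds $j$ with probability $1/(j+1)$. If it equals $j$ and $S_j\le N_j$, then at time $L_j$ the countdown from $L_j$ is still running and has left each of the levels $L_j,\dots,N_j+2$. Hence $\Pr[X(L_j)=0]\le3/j$, and
$$\liminf_{n\to\infty}\Pr[X(n)=0]=0<\pi^\ell(\{0\}).$$
So Conditions I–III alone do not give the lower bound, even for an aperiodic recurrent chain. Pemantle and Rosenthal [1999] use a similar device, arranging for rare long jumps to accumulate at one fixed time.

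Both steps of the proof have classical antecedents. Step 1 is the reasoning behind Wald's identity and the renewal-reward theorem. The inequality $M(f)\le M(A_mf)$ could be deduced from Orey's theorem that an aperiodic Harris chain forgets its initial law (Orey [1971]). Step 2 obtains it directly, by combining a Doeblin-type minorization with an extremal argument of the kind used by Erdős, Feller and Pollard [1949]. Passing from moving averages to ordinary limits goes back to Lorentz [1948], and Koga [2024] uses that idea, together with Fourier analysis, to prove the i.i.d. renewal theorem. For renewal theorems with dependent increments under stochastic bounds, see Alsmeyer [1994].
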